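# Distributionally robust multi-item newsvendor problems with random correlations and their spin glass duals

Claude

*Autonomous unpublished manuscript*

**Abstract** The multi-item newsvendor problem with known means and covariances is NP-hard, and methods for it are often tested on random correlation matrices. We characterize its optimal value on such instances as the number $n$ of products grows. We assume that the products form a fixed number of equally large groups with common prices and marginal moments, that there are no support constraints, and that the correlation matrices are asymptotically orthogonally invariant with bounded, convergent spectra. We prove that, at a loss of $\varepsilon n$, the multipliers of the covariance constraints can be taken from a finite list of matrix polynomials that does not depend on $n$. The worst-case cost is therefore asymptotically a Legendre transform of the ground state energy of a spin glass. The result covers all service levels, multimodal demands and mean-CVaR objectives. For identical products with one mode and equal overage and underage costs, a recent preprint on Ising spin glasses turns it into a limit formula. In the risk-neutral case this formula gives the asymptotic optimality gap of quadratic decision rules.

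**Mathematics Subject Classification** 90C15 · 90C22 · 60B20 · 82D30

## 1 Introduction

Scarf [19] found the best order for a single product whose demand is known only through its mean and variance. Hanasusanto, Kuhn, Wallace and Zymler [8] formulated a risk-averse model with many products, in which demand is a mixture of modes with known means and covariance matrices. They proved it NP-hard, approximated it with separable quadratic decision rules, and measured the error on instances with random correlation matrices. Their exact benchmark already took over an hour for fifteen products. What the exact model delivers on large instances, and hence what the correlation information is worth, remained open.

Subsequent work has developed conic reformulations and relaxations [13,16], building in part on [2], and has identified tractable dependence structures [12,18]. The closest result on large random instances is due to Hansen [9]. He shows that a uniformly random correlation matrix belongs to the cut polytope with high probability. For that ensemble, and for equal overage and underage costs, the sum of the single-product bounds is therefore exact. Montanari and Zhou [15] study which empirical distributions a single vector in a random subspace can have. We know of no characterization of the worst-case cost when random covariance constraints do reduce it.

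The difficulty is visible in the dual problem. The worst-case expectation of a loss $F$ over centered distributions with covariance matrix $R\succ0$ equals

$$\inf_{A,\,b}\Big\{\operatorname{tr}(AR)+\sup_z\big[F(z)-z^\top Az-b^\top z\big]\Big\}.\tag{1}$$

If $A$ came from a standard random ensemble, the inner supremum would be the ground state energy of a spin glass. However, $A$ is chosen after $R$ has been seen. It has of order $n^2$ entries with which to penalize the particular scenarios that are dangerous for this $R$, whereas concentration of measure controls only $e^{cn}$ choices at once. We show that almost all of this freedom is useless.

Throughout, the products form finitely many homogeneous groups, the supports are unrestricted, and $R$ is asymptotically orthogonally invariant with bounded, convergent spectrum. Our contributions are as follows.

- For Lipschitz losses that are symmetric within groups, we show that (1) is determined up to $\varepsilon n$ by finitely many ground state energies, whose number does not depend on $n$ (Theorem 2.1). With one group, the coupling matrices are themselves orthogonally invariant on the space of centered vectors. No convexity, weak correlation or replica symmetry is assumed.
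- We reduce the multimodal mean-CVaR model of [8] to a deterministic min-max problem of fixed dimension. Orders that ignore the eigenvectors of the correlation matrices are nearly optimal (Theorem 5.1).
- For identical products with one mode and equal overage and underage costs, we obtain the limit of the optimal value for every limiting spectrum (Corollary 5.1 and (20)). Only here do we use the convergence of Ising ground state energies established in the preprint [17].

Outside the last case we prove asymptotic equivalence with the spin glass formula. We do not prove that its ground state energies converge, and we give no algorithm for computing them.

The proof samples a near-ground state for a slightly perturbed matrix and shows that its conditional second moment cannot distinguish $A$ from a polynomial. We use Chatterjee's log-convexity method for disorder chaos [6] and Latała's interpolation argument [21, Sect. 1.4]. The use of permutation symmetry to simplify low-degree polynomials is in the spirit of [14]. The step that joins these tools is a Schatten norm bound, which lets us pass from low degrees to all degrees by analytic continuation.

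Section 2 presents the model and the main theorem. Section 3 constructs and analyzes the near-ground states, and Sect. 4 proves the theorem. Section 5 returns to the newsvendor. A combinatorial lemma is proved in the appendix.

**Notation** We write $|v|$ for the Euclidean norm, and $\|Y\|$, $\|Y\|_F$ and $\|Y\|_{\rm tr}$ for the operator, Frobenius and trace norms. We set $Y\bullet Z=\operatorname{tr}(Y^\top Z)$, and $Y_+$ is the positive part of a symmetric matrix. Constants $C$ never depend on $n$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

## 2 Multi-product newsvendor problem with random correlations

### 2.1 Distributionally robust model

There are $n=\kappa n_0$ products, divided into groups $I_1,\dots,I_\kappa$ of size $n_0$, where $\kappa$ is fixed. Unequal rational proportions are covered by splitting groups. Let $D_g$ be the coordinate projection onto $I_g$, and let $\mathfrak S$ be the group of permutations preserving every $I_g$. Let $V$ be the space of vectors whose entries sum to zero on each group, and $\Pi$ the orthogonal projection onto $V$.

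In terms of overage costs $h_i^+>0$, underage costs $h_i^->0$ and unit margins $c_i$, the loss of [8] is

$$L(x,\xi)=\sum_{i=1}^n\big[h_i^+(x_i-\xi_i)^++h_i^-(\xi_i-x_i)^+-c_i\xi_i\big].$$

The ambiguity set $\mathcal P$ consists of all mixtures $\sum_{j=1}^m p_j\mathbb P_j$ in which $\mathbb P_j$ is a distribution on $\mathbb R^n$ with mean $\mu_j$ and covariance matrix $S_jR_jS_j$. Here $p_j>0$, the matrix $S_j\succ0$ is diagonal, and $R_j$ is a correlation matrix. For $\lambda\in[0,1]$ and $\alpha\in(0,1]$, the newsvendor solves

$$\mathrm{OPT}=\min_{x\ge0}\ \lambda\sup_{\mathbb P\in\mathcal P}\mathbb P\text{-CVaR}_\alpha(L(x,\xi))+(1-\lambda)\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}L(x,\xi).\tag{2}$$

The parameters $m,p_j,\lambda,\alpha$ are fixed. Costs, margins, means and standard deviations are constant on each group and do not depend on $n$.

**Definition 2.1** A sequence of random positive semidefinite matrices $R$ is *generic with spectrum* $\rho$ if $\|R-R'\|\to0$ in probability for some orthogonally invariant $R'\succeq0$ such that $\|R'\|\le C$ w.h.p. and the empirical spectral law of $R'$ converges weakly in probability to $\rho$.

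The normalized Wishart matrices of [8, Sect. 5.1] are generic. So are uniformly random correlation matrices, and factor models with proportionally many factors and independent standard Gaussian loadings.

The basic quantity of this paper is

$$W(F,R)=\sup\{\mathbb EF(z):\ \mathbb Ez=0,\ \mathbb Ezz^\top=R\}.$$

We call $F:\mathbb R^n\to\mathbb R$ *admissible* if it is $\mathfrak S$-invariant and $|F(z)-F(z')|\le\|z-z'\|_1$.

**Lemma 2.1** *Let $F$ be $\sqrt n$-Lipschitz for the Euclidean norm. Every random vector $z$ with second moment matrix $M$ satisfies*

$$W(F,R)\ge\mathbb EF(z)-\sqrt n\,|\mathbb Ez|-\sqrt{n\operatorname{tr}(M-R)_+}.$$

*In particular, $|W(F,R)-W(F,R')|\le\sqrt{n\|R-R'\|_{\rm tr}}$.*

*Proof* Put $R_1=R+(M-R)_+\succeq\operatorname{Cov}z$. Add to $z-\mathbb Ez$ an independent centered vector with covariance $R_1-\operatorname{Cov}z$. Its expected norm can be made arbitrarily small by letting it vanish outside a rare event. On an enlarged probability space, the sum equals $R_1^{1/2}y$ for a centered $y$ with identity covariance. The vector $R^{1/2}y$ is feasible for $W(F,R)$. Since $R_1^{1/2}\succeq R^{1/2}$, we have $\|R_1^{1/2}-R^{1/2}\|_F^2\le\operatorname{tr}(R_1-R)$, which proves the claim. □

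### 2.2 Polynomial multipliers

Let $G$ be an $n\times n$ matrix of independent standard normal variables and put

$$J=\Pi(G+G^\top)\Pi/\sqrt{2n}.$$

This is a GOE matrix on $V$. All moments of $\|J\|$ are bounded in $n$. For matrix-valued functions of $G$ define

$$\langle Y,Z\rangle=\tfrac1n\mathbb E\,Y\bullet Z,\qquad\|Y\|_{(p)}=\big(\tfrac1n\mathbb E\operatorname{tr}|Y|^p\big)^{1/p}.$$

Let $Y^{(k)}$ be the component of $Y$ of Hermite degree $k$, and $T_tY=\sum_kt^kY^{(k)}$. For $t\in[0,1]$ we have $T_tY=\mathbb E[Y(G_t)\mid G]$, where $G_t=tG+\sqrt{1-t^2}\,G'$ and $G'$ is an independent copy of $G$; see [10].

A *word* of degree $k$ is a product $d_{g_0}\mathsf s\,d_{g_1}\cdots\mathsf s\,d_{g_k}$. A *polynomial* $q$ is a real linear combination of words. We obtain $q(J)$ by substituting $J$ for $\mathsf s$ and $D_g\Pi$ for $d_g$.

These symbols have a standard realization as operators. Let $l_{gh}$ be the left creation operators on the full Fock space over $\mathbb C^{\kappa^2}$, let $E_{gh}$ be the $\kappa\times\kappa$ matrix units, and set

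$$d_g=E_{gg}\otimes1,\qquad\mathsf s=\kappa^{-1/2}\sum_{g,h}E_{gh}\otimes(l_{gh}+l_{hg}^*).$$

The normalized matrix trace and the vacuum state define a faithful trace $\tau$ on the $C^*$-algebra generated by these operators. Write $\|q\|_2^2=\tau(q^*q)$. Asymptotic freeness [22] and its strong form for GOE and deterministic matrices [7] give

$$\tfrac1n\operatorname{tr}q(J)\to\tau(q),\qquad\|q(J)\|\to\|q\|\tag{3}$$

in probability and in mean. The trace convergence extends to polynomials in independent copies of $J$, each with its own creation operators.

We call a polynomial $P$ *positive* if $P=P^*\succeq\delta$ for some $\delta>0$. For $\kappa=1$ this is an ordinary polynomial that is positive on $[-2,2]$, and $\tau$ is integration against the semicircle law.

The norm bound in the next lemma is Bożejko's inequality [3,4], applied entrywise.

**Lemma 2.2** *The words are linearly independent. The polynomials of degree at most $k$ form an orthogonal sum $\mathcal H_0\oplus\dots\oplus\mathcal H_k$, and every $q\in\mathcal H_k$ satisfies*

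$$\|q\|\le\sqrt\kappa\,(k+1)\|q\|_2,\qquad\|q(J)-q(J)^{(k)}\|_{(2)}\to0.$$

*Proof* Expand a word and keep the $k+1$ terms in which all creation operators precede all annihilation operators. Call the result $[g_0\cdots g_k]$. It equals the word if $k\le1$, and otherwise

$$[g_0\cdots g_k]=d_{g_0}\mathsf s\,[g_1\cdots g_k]-\kappa^{-1}\mathbf 1_{g_0=g_2}[g_2\cdots g_k].$$

Thus it differs from the word by terms of lower degree. The action on the vacuum shows that these elements are nonzero and orthogonal. Those of degree $k$ span $\mathcal H_k$.

Each of the $\kappa^2$ entries of $q\in\mathcal H_k$ is a sum of $k+1$ operators $\sum c_{II'}l_Il_{I'}^*$, with multi-indices of fixed lengths. Such an operator has norm at most $(\sum c_{II'}^2)^{1/2}$. This gives the norm bound.

Finally, substituting $tl+\sqrt{1-t^2}\,l'$ for $l$ and using (3) shows that $\langle q(J),T_tq(J)\rangle\to t^k\|q\|_2^2$ for $t\in[0,1]$. The left side is $\sum_{j\le k}t^j\|q(J)^{(j)}\|_{(2)}^2$, so its lower coefficients tend to zero. □

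### 2.3 The spin glass formula

For a positive polynomial $P$, define the *ground state energy* $\mathcal E_n(F,P)$ as a median of

$$\frac1n\sup_{z\in V}\big[F(z)-z^\top P(J)z\big].\tag{4}$$

For admissible $F$, the variable (4) differs from $\mathcal E_n(F,P)$ by $o_{\mathbb P}(1)$. Indeed, if $P\succeq2/\ell$, then (3) shows that w.h.p. the supremum is attained in the ball $|z|\le\ell\sqrt n$. Restrict it to that ball, and replace $J$ with $\chi(J)$, where $\chi$ clips eigenvalues to $[-3,3]$. The resulting variable equals (4) w.h.p. and is $Cn^{-1/2}$-Lipschitz in $G$.

Let $Q_\rho$ be the quantile function of $\rho$, and let $f_\rho$ be $Q_\rho$ composed with the semicircle distribution function. Define

$$U_n^\rho(F,P)=\tau\big(Pf_\rho(\mathsf s)\big)+\mathcal E_n(F,P).$$

**Theorem 2.1** *Let $R$ be generic with spectrum $\rho$, and let $F=F_n$ be deterministic admissible losses.*

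(i) *Every positive polynomial $P$ satisfies $W(F,R)/n\le U_n^\rho(F,P)+o_{\mathbb P}(1)$.*

(ii) *For every $\varepsilon>0$ there is a finite set $\mathcal L$ of positive polynomials, depending only on $\varepsilon,\kappa,\rho$, such that w.h.p.*

$$W(F,R)/n\ge\min_{P\in\mathcal L}U_n^\rho(F,P)-\varepsilon.\tag{5}$$

(iii) *If $F$ is convex, then w.h.p. the right side of (5) is also a lower bound on $W(F(\cdot-\Delta),R)/n$, simultaneously for all $\Delta\in V$ with $|\Delta|\le\sqrt n/\varepsilon$.*

*Remark 2.1* Along any subsequence on which every $\mathcal E_n(F,P)$ has a limit $\mathcal E(P)$, the theorem gives

$$W(F,R)/n\ \to\ \inf_P\big\{\tau(Pf_\rho(\mathsf s))+\mathcal E(P)\big\}$$

in probability. Part (i) is weak duality. The substance lies in (ii) and (iii).

## 3 Near-ground states and their response to noise

Fix admissible losses $F$ with $F(0)=0$ and a polynomial $P=\sum_wc_ww\succeq2/\ell$ of degree at most $K$, where $K\ge1$. Write $\mathcal E_n=\mathcal E_n(F,P)$. We also fix measurable $\mathfrak S$-equivariant maps $u:\mathbb R^n\to[-1,1]^n$, which will be needed for part (iii).

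### 3.1 A smooth selection rule

We construct a distribution on near-maximizers of (4) whose derivatives in $G$ involve only vectors with bounded entries.

For a word $w$, let $g(w)$ be its first index. If $w$ has positive degree, write $w=d_{g(w)}\mathsf s\,w^-$. A *configuration* $X$ consists of vectors $v_w\in D_{g(w)}V$, one for each word of degree at most $K$. Put

$$z=\sum_gv_{d_g},\qquad H(X)=F(z)-\sum_wc_w\,z^\top v_w,\qquad r_w=v_w-D_{g(w)}Jv_{w^-},$$

where the residuals $r_w$ are defined for words of positive degree. Let $r[i]$ collect their $i$th coordinates, and let $|r|^2=\sum_i|r[i]|^2$. Let $\mathcal X_B$ be the convex body of configurations with $|z|\le\ell\sqrt n$, $|v_w|\le3^K\ell\sqrt n$ and $\|v_w\|_\infty\le B$.

If all residuals vanish, then $v_w=w(J)z$. In general, induction on the degree gives $|v_w-w(J)z|\le C(1+\|J\|)^K|r|$. Hence, for every $\gamma>0$,

$$F(z)-z^\top P(J)z\ge H(X)-\gamma|r|^2-C(1+\|J\|)^{2K}n/\gamma\quad\text{on }\mathcal X_B,\tag{6}$$

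with $C$ independent of $B$ and $\gamma$.

**Lemma 3.1** *Let $\Phi_B(J)=\max_{X\in\mathcal X_B}[H(X)-\gamma|r|^2]$. For all $\gamma,\eta>0$ there is a constant $B$ such that $\Phi_B(J)\ge n(\mathcal E_n-\eta)$ w.h.p.*

*Proof* We flatten large entries by randomized Hadamard transforms, as in [1]. Constants in this proof do not depend on $B$ or on the small parameter $\zeta>0$.

Let $N\in(\zeta n_0/2,\zeta n_0]$ be a power of two. Let $\mathsf H$ be the symmetric orthogonal Walsh–Hadamard matrix of order $N$, whose first column is constant. In each group choose $N$ coordinates and act on them by a matrix $\mathsf H\operatorname{diag}(1,\pm1,\dots,\pm1)\mathsf H$, leaving the other coordinates fixed. The resulting family $\mathcal U$ of orthogonal matrices has $\log|\mathcal U|\le n\zeta\log(2e/\zeta)$. Each $U\in\mathcal U$ commutes with $\Pi$ and all $D_g$, so $UJU^\top$ has the law of $J$.

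The function $\Phi_B(\chi(J))$ is $C\sqrt n$-Lipschitz in $G$. Gaussian concentration and a union bound give, w.h.p.,

$$\max_{U\in\mathcal U}\Phi_B(UJU^\top)\le\Phi_B(J)+Cn\sqrt{\zeta\log(2e/\zeta)}.\tag{7}$$

W.h.p., $\|J\|\le3$ and (4) has a maximizer $z$ with $|z|\le\ell\sqrt n$. Let $X$ be given by $v_w=w(J)z$. In each group, choose the $N$ coordinates $i$ for which $\sum_wv_{w,i}^2$ is largest. All other entries are at most $C/\sqrt\zeta$ in absolute value. For random signs, Khintchine's inequality bounds the fourth moment of each transformed entry by $C/\zeta^2$. Thus some $U\in\mathcal U$ satisfies

$$\sum_w\|Uv_w\|_4^4\le Cn/\zeta^2.$$

The configuration $UX$ has zero residuals for the matrix $UJU^\top$. As $U$ moves at most $\zeta n$ coordinates, $H(UX)\ge H(X)-2\ell\sqrt\zeta\,n$.

Clip the entries of $UX$ to $[-B/2,B/2]$ and apply $\Pi$. This gives a point of $\mathcal X_B$ within distance $C\sqrt n/(\zeta B)$ of $UX$. The objective is $C\sqrt n$-Lipschitz in the configuration, so

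$$\Phi_B(UJU^\top)\ge n\big(\mathcal E_n-o_{\mathbb P}(1)-2\ell\sqrt\zeta-C/(\zeta B)\big).$$

Combine this with (7), choose $\zeta$ small, and then choose $B$ large. □

For $\beta\ge1$ and $B'>0$, let $\nu$ be the law $\mathcal N(0,2\beta\gamma I)$ on the space of the $r[i]$, conditioned on the ball of radius $B'$. Put $\phi(a)=\log\int e^{y^\top a}\nu(dy)$. This function is radial and nondecreasing in $|a|$. Its Hessian is at most $2\beta\gamma I$ by the Brascamp–Lieb variance inequality [5], so

$$0\le\phi(a)\le\beta\gamma|a|^2,\qquad|\nabla\phi(a)|\le2\beta\gamma|a|.\tag{8}$$

Moreover, $\phi(a)\to\beta\gamma|a|^2$ locally uniformly as $B'\to\infty$. Let $\mu_G$ be the probability measure on $\mathcal X_B$ with density proportional to

$$\exp\Big(\beta H(X)-\sum_i\phi(r[i])\Big).\tag{9}$$

For $v,v'\in V$ put $v\odot v'=(vv'^\top+v'v^\top)/\sqrt{2n}$. Then $v^\top Jv'=G\bullet(v\odot v')$, and

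$$(v_1\odot v_2)\bullet(v_3\odot v_4)=\big[(v_1^\top v_3)(v_2^\top v_4)+(v_1^\top v_4)(v_2^\top v_3)\big]/n.\tag{10}$$

**Proposition 3.1** *For every $\eta>0$ there are constants $\gamma,B,\beta,B'$ such that, for all large $n$,*

$$\mathbb E\,\mu_G\big(F(z)-z^\top P(J)z\big)\ge n(\mathcal E_n-\eta).$$

*Proof* Choose $\gamma$ so that the last term of (6) has expectation at most $\eta n/5$. Then choose $B$ by Lemma 3.1 with accuracy $\eta/5$.

Suppose $\|J\|\le3$. Shrink $\mathcal X_B$ by the factor $1/\beta$ about a maximizer for $\Phi_B$. The shrunken body has relative volume at least $\beta^{-Cn}$. By (8), the exponent in (9) is at least $\beta\Phi_B-Cn$ on it. The $\mu_G$-mean of the exponent is at least the logarithm of the uniform average of (9), because relative entropy is nonnegative. Hence

$$\mu_G\Big(H-\beta^{-1}\sum_i\phi(r[i])\Big)\ge\Phi_B-Cn(1+\log\beta)/\beta,$$

uniformly in $B'$. Choose $\beta$ so that the error is at most $\eta n/5$. The left side is always at least $-Cn(1+\|J\|)^2$, so the exceptional events contribute $o(n)$ to its expectation.

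It remains to replace $\phi(r[i])$ with $\beta\gamma|r[i]|^2$. For large $B'$ this costs at most $\eta n/5$, provided that

$$\mathbb E\,\mu_G(|r[i]|^4)\le C\quad\text{uniformly in }i,n,B'.\tag{11}$$

To prove (11), let $\mu^i$ be the measure (9) with the term $\phi(r[i])$ omitted. As $e^{-\phi(a)}$ is nonincreasing in $|a|$, Chebyshev's association inequality gives $\mu_G(|r[i]|^4)\le\mu^i(|r[i]|^4)$. It therefore suffices to bound $\mathbb E\mu^i(h^4)$ for $h=(Jv_w)_i=G\bullet(\Pi e_i\odot v_w)$.

At a configuration $X'$, the $G$-gradient of the exponent of $\mu^i$ is a sum of boundedly many terms $\Pi y\odot v'$. Here $v'$ is a vector of $X'$, while $y_i=0$ and $|y|\le C(1+\|J\|)\sqrt n$ by (8). It follows that $|(\Pi y)_i|\le C(1+\|J\|)$. Since also $|v'_i|\le B$, formula (10) bounds the inner product of this gradient with $\Pi e_i\odot v_w$ by $C(1+\|J\|)$, for all $X$ and $X'$. Gaussian integration by parts now yields

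$$\mathbb E\mu^i(h^4)\le C\,\mathbb E\mu^i(h^2)+C\,\mathbb E\big[(1+\|J\|)\mu^i(|h|^3)\big].$$

The constants do not depend on $B'$, and Hölder's inequality gives (11). □

We fix these constants for the rest of the section and put

$$M(G)=\mu_G(zz^\top).$$

To differentiate $\mu_G$, extend it to pairs $\omega=(X,y)$. Given $X$, the vectors $y[i]$ are independent with laws proportional to $e^{y[i]^\top r[i]}\nu(dy[i])$. Arrange them into vectors $y_w\in\mathbb R^n$, and put

$$\hat y_w=\Pi D_{g(w)}y_w,\qquad\psi(\omega)=-\sum_w\hat y_w\odot v_{w^-}.$$

We call $z$, $\Pi u(z)$, the $v_w$ and the $\hat y_w$ the *vectors of* $\omega$. They lie in $V$ and have bounded entries.

Given $G$, draw independent configurations $X^1,X^2,\dots$, and for each $X^a$ draw conditionally independent $y^{a1},y^{a2},\dots$. Each *replica* $(X^a,y^{ab})$ has law $\mu_G$. Write $\psi^{ab}$ for its value of $\psi$. If $\Phi$ is a bounded function of the replicas with $a,b\le N$, then differentiating their joint density gives

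$$\nabla_G\,\mu_G(\Phi)=\mu_G\Big(\Phi\Big[\sum_{a,b\le N}\psi^{ab}-(N+1)\sum_{a\le N}\psi^{a,N+1}+N\psi^{N+1,1}\Big]\Big).\tag{12}$$

The construction is equivariant. After averaging over $G$, the joint law of the replicas is therefore $\mathfrak S$-invariant.

### 3.2 Noise spreads the second moment

The matrix $M$ has trace at most $\ell^2n$, but it may have eigenvalues of order $n$. We show that any fixed amount of noise removes this concentration.

**Proposition 3.2** (a) *There is $t_0>0$ with $\|T_{t_0}M\|_{(2)}\le C$.*

(b) *For each $t\in(0,1)$ there is $p\in(1,2)$ with $\|T_tM\|_{(p)}\le C$.*

(c) *For each $t\in(0,1)$ and each vector $v$ of $\omega$, we have $\mathbb E|T_t\mu_G(v)|=o(\sqrt n)$.*

*Proof* Let $\mathbb E_t$ denote expectation when $\omega\sim\mu_G$ and $\omega'\sim\mu_{G_t}$ are conditionally independent. Put

$$\Theta=\frac1n\sum_{v,v'}(v^\top v')^2,\qquad Z(t,\sigma)=\mathbb E_te^{\sigma\Theta},$$

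where the sum runs over the vectors $v$ of $\omega$ and $v'$ of $\omega'$.

At $t=0$ we may apply an independent uniform $\pi\in\mathfrak S$ to $\omega'$. The variable $v^\top\pi v'$ is centered, and a transposition changes it by $O(1)$. By Azuma's inequality it is subgaussian with variance proxy $Cn$. Hölder's inequality then gives $Z(0,\sigma_0)\le C$ for some $\sigma_0>0$.

By Gaussian interpolation, $\partial_tZ$ is the expected contraction of the two gradients, one with respect to each disorder matrix. By (12) with $N=1$, this is a fixed linear combination of terms

$$\mathbb E_t\big[e^{\sigma\Theta}\,\psi(\tilde\omega)\bullet\psi(\tilde\omega')\big],$$

where $(\tilde\omega,\tilde\omega')$ has the same law as $(\omega,\omega')$. By (10), the absolute value of the inner product is at most $C\tilde\Theta$, where $\tilde\Theta=\Theta(\tilde\omega,\tilde\omega')$. For $\sigma\ge0$ we have $\tilde\Theta e^{\sigma\Theta}\le\Theta e^{\sigma\Theta}+\tilde\Theta e^{\sigma\tilde\Theta}$. Hence $\partial_tZ\le C_1\partial_\sigma Z$ for a constant $C_1$, and $Z(t,\sigma_0-C_1t)$ is nonincreasing while $C_1t\le\sigma_0$.

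Thus $Z(t_*,\sigma_0/2)\le C$ for some $t_*\in(0,1)$, and so

$$\mathbb E_{t_*}(v^\top v')^{2k}\le(Ckn)^k\quad\text{for all }k\ge1.$$

Taking $k=1$ proves (a) with $t_0=\sqrt{t_*}$.

Now let $v$ and $v'$ be corresponding vectors of $\omega$ and $\omega'$. The Hermite expansion of $\mu_G(v^{\otimes2k})$ shows that $\mathbb E_t(v^\top v')^{2k}$ is a power series in $t$ with nonnegative coefficients. Its value at $t=1$ is at most $(Cn)^{2k}$. Given $t<1$, choose $\theta\in(0,1)$ with $t^2\le t_*^\theta$. Hölder's inequality for the series gives

$$\mathbb E_{t^2}(v^\top v')^{2k}\le C^kn^{2k}(k/n)^{\theta k}.\tag{13}$$

Two conditionally independent samples from $T_t\mu_G$ have the joint law defining $\mathbb E_{t^2}$. In particular, $\mathbb E|T_t\mu_G(v)|^2=\mathbb E_{t^2}v^\top v'$, and (13) with $k=1$ proves (c).

For (b), let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $T_tM$, and let $E_k$ project onto its first $k$ eigenvectors. Condition on $G$, and let $z,z'$ be independent samples from $T_t\mu_G$. The operator $\mathbb E(zz^\top)^{\otimes k}$ has squared Frobenius norm $\mathbb E(z^\top z')^{2k}$. Compress it to the symmetric tensors over the range of $E_k$, a space of dimension $\binom{2k-1}{k}\le4^k$. The compression has trace

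$$\mathbb E|E_kz|^{2k}\ge(k\lambda_k)^k.$$

As in the Welch bound [23], the Cauchy–Schwarz inequality gives $(k\lambda_k)^{2k}\le4^k\,\mathbb E[(z^\top z')^{2k}\mid G]$. By (13),

$$(\mathbb E\lambda_k^{2k})^{1/(2k)}\le C(n/k)^{1-\theta/2}.$$

Choose $p\in(1,2)$ with $p(1-\theta/2)<1$. Then $\frac1n\sum_k\mathbb E\lambda_k^p\le C$. □

### 3.3 The components of low degree

**Proposition 3.3** *For each fixed $k$ there is a matrix-valued function $\tilde M_k$ of $G$ such that $\|M^{(k)}-\tilde M_k\|_{(2)}\to0$ and $\tilde M_k(G)$ always lies in the linear span of the matrices $w(J)$ with $\deg w\le k$.*

*Proof* The Hermite coefficients of degree $k$ are given by $\mathbb E\nabla^kM/k!$. Apply (12) $k$ times. This expresses $M^{(k)}$ as a fixed linear combination of terms $\mathcal I(T)$, where

$$T=\mathbb E[v_1\otimes\dots\otimes v_{2k+2}]$$

for certain vectors $v_j$ of replicas. The linear map $\mathcal I$ is defined by

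$$\mathcal I(v_1\otimes\dots\otimes v_{2k+2})=\Pi v_1v_2^\top\Pi\ \Big(\prod_{j=1}^kv_{2j+1}^\top Jv_{2j+2}\Big)^{(k)}.$$

The Gaussian isometry gives $\|\mathcal I(T)\|_{(2)}^2\le k!\,2^kn^{-k-1}|T|^2$ for every tensor $T$.

The vectors $v_j$ are bounded entrywise, lie in $V$, and have an $\mathfrak S$-invariant joint law. By Lemma 6.1 in the appendix, $|T-T'|^2\le Cn^k$ for a linear combination $T'$ of *matching tensors*. These are obtained by pairing the $2k+2$ positions and placing some $D_g$ on each pair. Replacing each $T$ with $T'$ defines $\tilde M_k$, with an error of $O(n^{-1/2})$.

Finally, expand $\mathcal I(T')$ by Wick's formula, using $\mathbb EJ_{ab}J_{cd}=(\Pi_{ac}\Pi_{bd}+\Pi_{ad}\Pi_{bc})/n$. Each summation index occurs exactly twice among entries of the symmetric matrices $J$, $\Pi$ and $D_g$. Each term is therefore a product of traces times one matrix product containing at most $k$ factors $J$. That product is a linear combination of words. □

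## 4 Proof of the spin glass formula

We use the following consequence of Stein's interpolation theorem; see [20, Ch. III] and, for Schatten norms, [11, Ch. 5]. The operator $T_t$ contracts $\|\cdot\|_{(1)}$ for $t\in[0,1]$, and it contracts $\|\cdot\|_{(2)}$ for complex $|t|\le1$. Hence, for $1<p<2$,

$$\|T_{e^{-\zeta}}Y\|_{(p)}\le\|Y\|_{(p)}\quad\text{whenever }|\arg\zeta|<\pi(1-1/p).\tag{14}$$

*Proof of Theorem 2.1* We may assume $F(0)=0$. Fix $0<\delta<\min(\varepsilon,1/2)$. The constants in $O(\delta)$ below depend only on $\rho$.

*Step 1: Reduction to $J$.* Choose a Lipschitz function $f:\mathbb R\to[0,\max\operatorname{supp}\rho]$ with $\|f(\mathsf s)-f_\rho(\mathsf s)\|_2\le\delta^2$, and put $R_0=\Pi f(J)\Pi$. Couple $R'$ and $\hat J=(G+G^\top)/\sqrt{2n}$ so that they have the same ordered eigenvectors. Then $\|R'-f(\hat J)\|_{\rm tr}/n\le\delta^2+o_{\mathbb P}(1)$. Also $\|\hat J-J\|_F=O_{\mathbb P}(1)$, and Lipschitz functions of symmetric matrices are Lipschitz in the Frobenius norm. Therefore

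$$\|R-R_0\|_{\rm tr}/n\le\delta^2+o_{\mathbb P}(1).$$

By Lemma 2.1, replacing $R$ with $R_0$ changes $W/n$ by at most $\delta+o_{\mathbb P}(1)$, uniformly over all shifts of $F$.

Every centered vector with covariance $R_0$ lies in $V$ almost surely. Thus $W(F,R_0)/n$ is at most the sum of (4) and $\operatorname{tr}(P(J)R_0)/n$. The latter tends to $\tau(Pf(\mathsf s))$ by (3) and polynomial approximation. Letting $\delta\to0$ proves (i).

*Step 2: The finite list.* Expand $f(\mathsf s)=\sum_kf_k$ with $f_k\in\mathcal H_k$. Choose $t_1\in(0,1)$ and then $K\ge1$ so that

$$\sum_k(1-t_1^k)^2\|f_k\|_2^2\le\delta^4,\qquad\sqrt\kappa\sum_{k>K}(k+1)t_1^k\le\delta^4.\tag{15}$$

The polynomials $P=P^*\succeq\delta/2$ of degree at most $K$ with $\|P\|_2\le1/\delta$ form a compact set. Let $\mathcal L$ be a finite $\delta^3$-net of this set in the operator norm.

*Step 3: A nearly optimal multiplier.* If $F$ is convex, let $u(z)$ be its subgradient of least norm at $z$. Otherwise let $u=0$. For symmetric $A$ with $\delta\Pi\preceq A\preceq\Pi/\delta$, define

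$$\Psi(A)=\sup_z\Big\{\mathbb E[F(z)-z^\top Az]-\frac{\sqrt n}{\delta}\big(|\mathbb Ez|+|\mathbb E\Pi u(z)|\big)\Big\},$$

where $z$ ranges over bounded random vectors in $V$. Put $\Xi=\min_A\{\Psi(A)+A\bullet R_0\}$.

The expression is concave in the law of $z$ and affine in $A$, which ranges over a compact convex set. We may therefore exchange the minimum and the supremum. If $z$ has second moment matrix $N$, then

$$\min_AA\bullet(R_0-N)\le\delta\operatorname{tr}R_0-\delta^{-1}\operatorname{tr}(N-R_0)_+.$$

Lemma 2.1 and the inequality $\sqrt{ny}\le y/\delta+\delta n/4$ give

$$W(F(\cdot-\Delta),R_0)\ge\Xi-O(\delta)n\tag{16}$$

for $\Delta=0$. If $F$ is convex, then $F(z-\Delta)\ge F(z)-\Delta^\top\Pi u(z)$ for $\Delta\in V$, so (16) holds for all shifts in (iii).

The variable $\Xi$ is $C$-Lipschitz in $G$, so $\Xi/n$ concentrates around its mean. It now suffices to show that every subsequence has a further subsequence along which, for some $P\in\mathcal L$,

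$$\mathbb E\,\Xi/n\ge U_n^\rho(F,P)-O(\delta)-o(1).\tag{17}$$

Let $A=A(G)$ minimize $\Psi(A)+A\bullet R_0+\delta^3\|A\|_F^2$ over the same set as before. Then

$$\Xi\ge\Psi(A)+A\bullet R_0-\delta n.$$

By strong convexity, $A$ is a Lipschitz function of $R_0$, and hence of $J$, in the Frobenius norm. The Gaussian Poincaré inequality shows that $A\bullet w(J)/n$ has vanishing variance for every word $w$.

*Step 4: The polynomial part of the multiplier.* Pass to a subsequence along which $\langle A,w(J)\rangle$ converges for every word. The limit functional is bounded by $\|\cdot\|_2/\delta$. Hence there are self-adjoint $a_k\in\mathcal H_k$ with $\sum_k\|a_k\|_2^2\le\delta^{-2}$ and

$$\lim\langle A,q(J)\rangle=\sum_k\tau(a_kq)\quad\text{for every polynomial }q.$$

By Lemma 2.2, the series $\bar a=\sum_kt_1^ka_k$ converges in operator norm, and $\tau(\bar aq)=\lim\langle T_{t_1}A,q(J)\rangle$. Since $T_{t_1}A\succeq\delta\Pi$, we get $\tau((\bar a-\delta)q^*q)\ge0$ for all $q$, also with complex coefficients. Thus $\bar a\succeq\delta$.

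By (15), the terms of $\bar a$ with $k>K$ have total operator norm at most $\delta^3$. The remaining sum lies in the compact set of Step 2. So some $P\in\mathcal L$ satisfies $\|P-\bar a\|\le2\delta^3$. The first condition in (15) gives

$$\lim\langle A,R_0\rangle=\sum_k\tau(a_kf_k)\ge\tau(\bar af(\mathsf s))-\delta\ge\tau(Pf_\rho(\mathsf s))-O(\delta).\tag{18}$$

*Step 5: The rest of the multiplier has no effect.* Construct $\mu_G$ and $M$ as in Sect. 3 for this $P$, with $\ell=4/\delta$ and $\eta=\delta$. We claim that

$$\langle A,T_{t_1}M\rangle\le\langle P(J),M\rangle+O(\delta)+o(1)\tag{19}$$

along a further subsequence. Consider the functions

$$h_n(t)=\langle A,T_tM\rangle=\sum_kt^k\langle A,M^{(k)}\rangle,$$

which are holomorphic in the unit disc. We first identify the limits of their coefficients.

Fix $k$ and put $Y=A-\sum_{j\le k}a_j(J)$. By Steps 3 and 4, $Y\bullet w(J)/n\to0$ in probability for each word of degree at most $k$. By (3) and Lemma 2.2, the normalized Gram matrix of these $w(J)$ has a nonsingular limit. The Frobenius projection $Y'$ of $Y$ onto their span therefore satisfies $\|Y'\|_F^2/n\to0$ in probability. This quantity is at most $C(1+\|J\|)^{2k}$, so $\|Y'\|_{(2)}\to0$.

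By Proposition 3.2(a), each $\|M^{(j)}\|_{(2)}$ is bounded in $n$. Proposition 3.3 now gives $\langle Y,M^{(k)}\rangle\to0$. Polynomials of degree below $k$ are orthogonal to $M^{(k)}$, so

$$\langle A,M^{(k)}\rangle=\langle a_k(J),M^{(k)}\rangle+o(1)=\langle a_k(J),M\rangle+o(1).$$

The last equality uses Lemma 2.2 and the bounds on $M^{(j)}$ for $j<k$.

Pass to a subsequence on which $\langle a_k(J),M\rangle\to b_k$ for every $k$. Since $M\succeq0$ and $\operatorname{tr}M\le\ell^2n$, (3) gives $\limsup|\langle q(J),M\rangle|\le\ell^2\|q\|$ for every polynomial $q$. It follows that $|b_k|\le C(k+1)$ and

$$\limsup\Big|\sum_kt_1^kb_k-\langle P(J),M\rangle\Big|\le\ell^2\|\bar a-P\|\le32\delta.$$

It remains to prove that $h_n(t_1)\to\sum_kt_1^kb_k$. Fix $t_2\in(t_1,1)$, and take $p$ from Proposition 3.2(b) for $t_2$. Consider the connected open set

$$\Omega=\{|t|<t_0\}\cup\{t_2e^{-\zeta}:|\arg\zeta|<\pi(1-1/p)\}.$$

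It lies in the unit disc and contains $0$ and $t_1$. Proposition 3.2(a) bounds $\|T_tM\|_{(1)}$ on the first part of $\Omega$. Proposition 3.2(b) and (14) bound it on the second part. As $\|A\|\le1/\delta$, the $h_n$ are uniformly bounded on $\Omega$. By Montel's theorem and the identity theorem, they converge there to $\sum_kt^kb_k$. This proves (19).

*Step 6: Conclusion.* In the definition of $\Psi(A(G))$, let $z$ have the law $T_{t_1}\mu_G$. By Proposition 3.2(c), the two penalty terms have expectation $o(n)$. Hence (19) and Proposition 3.1 give

$$\frac{\mathbb E\Psi(A)}n\ge\frac{\mathbb E\mu_G(F)}n-\langle A,T_{t_1}M\rangle-o(1)\ge\mathcal E_n(F,P)-O(\delta)-o(1).$$

Adding (18) proves (17). Choosing $\delta$ small in terms of $\varepsilon$ and $\rho$ proves (ii) and (iii). □

## 5 Consequences for the newsvendor

### 5.1 Worst-case conditional value-at-risk

Assume that each $R_j$ is generic with spectrum $\rho_j$. The matrices may depend on one another, and they may coincide as in [8]. Define

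$$\mathcal S_\alpha=\Big\{w\in\mathbb R^m:\ 0\le w_j\le p_j/\alpha,\ \sum_jw_j=1\Big\},$$

$$F^\alpha_{x,w,j}(z)=L\Big(w_jx,\ w_j\mu_j+\sqrt{w_jp_j/\alpha}\,S_jz\Big).$$

After a change of currency, these convex functions are admissible whenever $x$ is constant on groups.

**Lemma 5.1** *W.h.p., uniformly in $x$,*

$$\sup_{\mathbb P\in\mathcal P}\mathbb P\text{-CVaR}_\alpha(L(x,\xi))=\sup_{w\in\mathcal S_\alpha}\sum_jW(F^\alpha_{x,w,j},R_j)+O(\sqrt n).$$

*Proof* The CVaR is the largest expected loss under a mixture $\sum_jw_j\mathbb Q_j$ with $\alpha w_j\mathbb Q_j\le p_j\mathbb P_j$. Modes with $w_j=0$ contribute nothing. For the others put $\theta_j=\alpha w_j/p_j$ and $z=\sqrt{\theta_j}\,S_j^{-1}(\xi-\mu_j)$. Positive homogeneity gives $w_jL(x,\xi)=F^\alpha_{x,w,j}(z)$.

Under $\mathbb Q_j$ we have $\mathbb Ezz^\top\preceq R_j$, and hence $|\mathbb Ez|^2\le\|R_j\|$. Lemma 2.1 gives the upper bound.

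Conversely, let $z$ be centered with covariance $R_j$. Set $\xi=\mu_j+S_jz/\sqrt{\theta_j}$ with probability $\theta_j$, and $\xi=\mu_j$ otherwise. This defines a feasible $\mathbb P_j$, and we take its first component as $\mathbb Q_j$. □

Orders can be restricted to a box $[0,\bar x]^n$ with $\bar x$ independent of $n$. Indeed, lowering $x_i>\bar x$ to $\bar x$ changes the loss by at most $(x_i-\bar x)[(h_i^++h_i^-)\mathbf 1_{\xi_i>\bar x}-h_i^+]$. For large $\bar x$, Chebyshev's inequality shows that this bound has negative mean and negative CVaR under every $\mathbb P\in\mathcal P$.

Let $\mathcal O$ be the $\kappa$-dimensional set of orders in the box that are constant on groups. For a finite set $\mathcal L$ of positive polynomials and $x\in\mathcal O$, put

$$C_{n,\alpha}(x)=\sup_{w\in\mathcal S_\alpha}\sum_j\min_{P\in\mathcal L}U_n^{\rho_j}(F^\alpha_{x,w,j},P),\qquad C_n=\lambda C_{n,\alpha}+(1-\lambda)C_{n,1}.$$

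The function $C_n$ is deterministic and involves the correlation matrices only through the $\rho_j$.

**Theorem 5.1** *In the grouped model of Sect. 2.1 with generic $R_j$, for every $\varepsilon>0$ there is a finite $\mathcal L$, independent of $n$, such that w.h.p.*

$$\Big|\mathrm{OPT}/n-\inf_{x\in\mathcal O}C_n(x)\Big|\le\varepsilon.$$

*If deterministic orders $x_n\in\mathcal O$ minimize $C_n$ to within $\varepsilon$, then w.h.p. their objective value in (2) is at most $\mathrm{OPT}+3\varepsilon n$.*

*Proof* Apply Theorem 2.1 to each $\rho_j$ with an accuracy $\varepsilon'$ much smaller than $\varepsilon/m$, and let $\mathcal L$ be the union of the lists. Every feasible $z$ has $\mathbb E\|z\|_1\le n$. The functions $W(F^\alpha_{x,w,j},R_j)/n$ are therefore equicontinuous in $(x,w)$ for the maximum norm.

Apply part (i) to $x_n$ and to a fixed fine grid of weights $w$. Together with Lemma 5.1, this shows that w.h.p. the objective value of $x_n$ is at most $n(C_n(x_n)+\varepsilon/2)$. This holds for any deterministic sequence $x_n\in\mathcal O$.

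For the lower bound, write an arbitrary order in the box as $x=x^0+\Pi x$ with $x^0\in\mathcal O$. Since margins are constant on groups,

$$F^\alpha_{x,w,j}(z)=F^\alpha_{x^0,w,j}(z-\Delta),\qquad\Delta=\sqrt{\alpha w_j/p_j}\;S_j^{-1}\Pi x.$$

Here $\Delta\in V$ and $|\Delta|\le C\sqrt n\le\sqrt n/\varepsilon'$ if $\varepsilon'$ is small. Move $x^0$ to the nearest point of a fixed fine grid in $\mathcal O$. For each grid point, fix weights that nearly attain the supremum in $C_{n,\alpha}$. Part (iii) applies to these finitely many losses, and to those with $\alpha=1$, simultaneously for all $\Delta$. Hence, w.h.p., every order has objective value at least $n(\inf_{\mathcal O}C_n-\varepsilon)$. Both claims follow. □

### 5.2 Balanced costs and the Manhattan norm

The hardness proofs in [8] rest on the loss $\|z\|_1$. For this loss, with $\kappa=1$, the dual is the standard orthogonally invariant Ising model. For continuous $b:[0,1]\to(0,\infty)$ and a Haar orthogonal matrix $O$, put

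$$B_b=O\operatorname{diag}\big(b(1/n),\dots,b(n/n)\big)O^\top,\qquad\mathcal G_n(b)=\frac1n\,\mathbb E\max_{\sigma\in\{\pm1\}^n}\sigma^\top B_b\sigma.$$

The preprint [17] gives a variational formula for the limiting ground state energy of Ising models with Haar eigenvectors, a compactly supported limiting spectrum and no outliers. We use only its conclusion that $\mathcal G(b)=\lim_n\mathcal G_n(b)$ exists, and only in part (b) below.

**Corollary 5.1** (a) *Let $E$ be a uniformly random subspace of dimension $\lfloor\vartheta n\rfloor$, where $\vartheta\in(0,1)$, and let $R$ be $1/\vartheta$ times the projection onto $E$. Then*

$$W(\|\cdot\|_1,R)=\max\{\|z\|_1:\ z\in E,\ |z|^2\le n\}+o_{\mathbb P}(n).$$

(b) *Given the convergence result of [17], every generic $R$ with spectrum $\rho$ satisfies, in probability,*

$$\frac{W(\|\cdot\|_1,R)}n\ \to\ \Gamma(\rho):=\inf_b\Big(\mathcal G(b)\int_0^1\frac{Q_\rho(t)}{b(t)}\,dt\Big)^{1/2}.$$

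*Proof* By concentration on the orthogonal group, $\max_\sigma\sigma^\top B_b\sigma/n=\mathcal G_n(b)+o_{\mathbb P}(1)$.

For a positive polynomial $P$, let $b$ be $1/P$ composed with the semicircle quantile function. W.h.p., the variable (4) equals $\max_\sigma\sigma^\top P(J)^{-1}\sigma/(4n)$, where the inverse is taken on $V$ and extended by zero. We compare this with $\mathcal G_n(b)$.

Let $e$ be the all-ones vector, $v$ a uniformly chosen column of $O$, and $U$ the reflection exchanging $v$ and $e/\sqrt n$. The other columns of $UO$ form a Haar basis of $V$. The ordered GOE eigenvalues converge uniformly to the semicircle quantiles, so we can couple $\Pi UB_bU\Pi$ and $P(J)^{-1}$ to be $o_{\mathbb P}(1)$ apart in operator norm.

Let $\sigma$ be a uniformly chosen maximizer for $B_b$. By symmetry it is uniform on the cube, so $\mathbb E(\sigma^\top e)^2=n$. Also $\mathbb E(\sigma^\top v)^2=1$, and $|v-e/\sqrt n|\to\sqrt2$ in probability. Hence $|U\Pi\sigma-\sigma|=O_{\mathbb P}(1)$, and $\mathcal E_n(\|\cdot\|_1,P)\ge\mathcal G_n(b)/4-o(1)$. It follows that

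$$U_n^\rho(\|\cdot\|_1,P)\ge\int_0^1\frac{Q_\rho}{b}+\frac{\mathcal G_n(b)}4-o(1)\ge\Big(\mathcal G_n(b)\int_0^1\frac{Q_\rho}b\Big)^{1/2}-o(1).$$

Theorem 2.1(ii) now gives the lower bound in (b). For the upper bound, give $B_b$ the ordered eigenvectors of $R'$. The Cauchy–Schwarz inequality yields $W(\|\cdot\|_1,R')^2\le\operatorname{tr}(B_b^{-1}R')\max_\sigma\sigma^\top B_b\sigma$, and Lemma 2.1 lets us pass from $R'$ to $R$.

For (a), denote the maximum in the statement by $K_n$. Then $W\le K_n$, and $K_n^2=n\vartheta\max_\sigma\sigma^\top R\sigma$, so $K_n/n$ concentrates. Let $\bar b$ be the average of $b$ over $[1-\vartheta,1]$. As a function of the eigenvalues, $\mathcal G_n$ is nondecreasing, convex and symmetric. Therefore $\mathcal G_n(b)\ge\bar b\,\mathbb EK_n^2/n^2-o(1)$. Jensen's inequality gives $\int_0^1Q_\rho/b\ge1/\bar b$. The displayed bound and Theorem 2.1(ii) complete the proof. □

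Consider now identical products and a single mode, with mean $\mu\ge0$, standard deviation $s$, margin $c$ and $h^+=h^-=h$. By convexity and the symmetry $z\mapsto-z$, the function $W(F^\alpha_{x,1,1},R)$ is minimized by ordering $\mu$ of every product. Lemma 5.1 and Corollary 5.1(b) give

$$\mathrm{OPT}/n\ \to\ -c\mu+hs\Big(1-\lambda+\frac\lambda{\sqrt\alpha}\Big)\Gamma(\rho)\tag{20}$$

in probability. For $\lambda=0$, the separable quadratic decision rules of [8] use only the marginal moments and return Scarf's value $-c\mu+hs$ per product. Their gap in optimal value per product therefore converges to $hs(1-\Gamma(\rho))$.

*Remark 5.1* Part (a) says that a moment problem with of order $n^2$ constraints has the same value, to leading order, as a classical robust problem over one ellipsoid. This depends on the randomness of $E$. Adjoining a single sign vector to $E$ raises the robust value to $n$, but by Lemma 2.1 it changes $W$ by only $O(\sqrt n)$.

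## 6 Appendix: Moments of randomly permuted vectors

**Lemma 6.1** *Fix $k\ge1$ and $B>0$. Let $v_1,\dots,v_{2k}\in V$ have entries bounded by $B$, let $\pi$ be uniform on $\mathfrak S$, and put $T=\mathbb E[\pi v_1\otimes\dots\otimes\pi v_{2k}]$. Then $|T-T'|^2\le Cn^{k-1}$ for some linear combination $T'$ of matching tensors, where $C$ depends only on $k,B,\kappa$.*

*Proof* An index tuple $(i_1,\dots,i_{2k})$ partitions the positions according to equality of the indices, and it labels each block with a group. Suppose there are $b$ blocks, of which $s$ are singletons. The corresponding entry of $T$ is an average over the $n_0^b(1+O(1/n))$ injective assignments of coordinates to blocks that respect the labels.

By inclusion–exclusion, the sum over these assignments is a fixed linear combination of unrestricted sums, one for each coarser partition that merges only blocks with equal labels. Each unrestricted sum is a product, over blocks $\beta$ with label $g$, of the factors

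$$\sum_{i\in I_g}\prod_{j\in\beta}v_{j,i}.$$

Each factor is $O(n)$, and it vanishes if $\beta$ is a singleton because $v_j\in V$. A coarsening without singletons has at most $b-s/2$ blocks. Hence the entry is $O(n^{-s/2})$, and the tuples with this partition contribute $O(n^{b-s})$ to $|T|^2$. Unless the partition is a perfect matching, $b-s\le k-1$.

For a labeled perfect matching, the same expansion shows that the entry equals

$$\prod_{\{j,j'\}}\frac{v_j^\top D_gv_{j'}}{n_0}+O(1/n),$$

where $g$ is the label of the pair $\{j,j'\}$. Let $T'$ be the sum of all matching tensors with these products as coefficients. It agrees with $T$ up to $O(1/n)$ on the $O(n^k)$ tuples whose partition is a perfect matching. On the remaining tuples it is bounded and has $O(n^{k-1})$ nonzero entries. The claim follows. □
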